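# Worst-case Performance of the Inexact Online Proximal-gradient Method Along a Given Path of Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how badly the inexact online proximal-gradient method can perform when the path of the minimizers is given and the costs are only known to be convex. The answer is found up to universal constants, for every path, every error budget, every number $m$ of steps per sample, and every dimension $n\ge2$. The governing quantity is a denoised path length: the minimum, over auxiliary paths, of the length plus $\sqrt{1+1/2+\dots+1/m}$ times the $\ell^2$ distance to the minimizers. Added to the cumulative error, it gives the worst tracking error. The square of this sum, divided by $m$ and by the step size, gives the worst dynamic regret. Matching bounds are also proved for problems constrained to a ball. Two consequences are a necessary and sufficient condition for bounded regret, and the fact that extra steps per sample can increase the worst tracking error by a factor of order $\sqrt{\log m}$.

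## I. Introduction and Problem Formulation

Proximal-gradient methods are a standard tool for minimizing the sum of a smooth and a nonsmooth convex function [1]. When data arrive continuously, they are applied to a sequence of problems

$$\min_{x\in\mathbb R^n} f_k(x):=g_k(x)+h_k(x),\qquad k=1,\dots,T, \tag{1}$$

with only a few steps spent on each. Let $x_k^*$ be a minimizer of $f_k$. Guarantees are usually expressed through the path length $\Sigma_T=\sum_k\|x_k^*-x_{k-1}^*\|$, the cumulative gradient error $E_T$, and the cumulative proximal error $P_T$. The corresponding sums of squares are marked with a bar.

Ajalloeian, Simonetto and Dall'Anese [2] analyzed the method with both kinds of error. For convex costs on compact sets, they bounded the dynamic regret by $\mathcal O(1+T+\Sigma_T+\bar\Sigma_T+P_T+\bar P_T+E_T)$, and they left non-compact sets open. Choi, Lee and Yun [3] removed the term $T$. On the whole space, they obtained

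$$\mathcal O\big(1+P_T+\bar\Sigma_T+(\Sigma_T+P_T+E_T)^2\big). \tag{2}$$

Their analysis needs Lipschitz $h_k$, but allows mirror maps and a weaker notion of proximal accuracy. Tight results are known under other hypotheses, namely strong convexity [4], or a compact domain with slowly varying function values [5]. Under strong convexity, taking several steps per sample improves the regret bounds [6].

Bounds such as (2) see only the sizes of the increments of the minimizers. They cannot distinguish the following situations.

*Example 1: Steady drift.* The minimizer moves along a line by $\sigma$ per sample.

*Example 2: Switching.* It alternates between two points at distance $\sigma$.

*Example 3: Random walk.* It makes independent steps of size about $\sigma$, like the exogenous traffic in the experiments of [2].

This paper fixes the entire path $\{x_k^*\}$ and determines the worst performance over all costs with those minimizers. The contributions are as follows.

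- An upper bound is proved in which a denoised path length replaces $\Sigma_T$. It needs neither compactness nor Lipschitz regularizers (Theorem 1).
- This bound is attained, up to a universal constant, along **every** path (Theorem 2). With one exact step per sample, the worst regrets in Examples 1–3 have orders $T^2$, $T$ and $T^{3/2}$. The bound (2) has order $T^2$ in all three.
- Analogous bounds are given for compact sets (Theorem 3), and the paths that guarantee bounded regret are characterized (Corollary 1).

Several ingredients come from earlier work. The denoised length is a $K$-functional in the sense of interpolation theory [7], and a variant of total-variation denoising [8]. Comparison with a slower auxiliary path is the idea behind small-loss dynamic regret bounds [9], [10], which give upper bounds of a similar kind for smooth losses and other algorithms. Turning a vector almost without loss by many small projections is a classical device; see, e.g., [11]. What appears to be new is the equivalence for each individual path, together with its dependence on the number of steps.

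## II. Online Inexact Algorithm

The error models are those of [2]. All norms are Euclidean, and $\alpha>0$ is the step size.

*Gradient error.* Each gradient of $g_k$ is corrupted by an arbitrary vector of norm at most $\gamma_k$.

*Error in the proximal step.* Let $\Phi(x)=h(x)+\|x-y\|^2/(2\alpha)$, whose minimizer is $\operatorname{prox}_{\alpha h}\{y\}$. Following [12], [13], write $x\approx_\epsilon\operatorname{prox}_{\alpha h}\{y\}$ if

$$\Phi(x)\le\min\Phi+\frac{\epsilon^2}{2\alpha}. \tag{3}$$

---

**Online inexact proximal-gradient algorithm with $m$ steps per sample**

Choose $x_0$, $\alpha$ and $m\ge1$. For $k=1,2,\dots$:

**[S1]** Set $w_0=x_{k-1}$.

**[S2]** For $j=1,\dots,m$, with $\|e_{k,j}\|\le\gamma_k$, compute

$$w_j\approx_{\epsilon_k}\operatorname{prox}_{\alpha h_k}\big\{w_{j-1}-\alpha(\nabla g_k(w_{j-1})+e_{k,j})\big\}.$$

**[S3]** Set $x_k=w_m$.

---

The algorithm of [2] is the case $m=1$. The exact step is denoted by $M_kw:=\operatorname{prox}_{\alpha h_k}\{w-\alpha\nabla g_k(w)\}$.

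## III. Performance Analysis

Performance is measured by the tracking error $\|x_k-x_k^*\|$ and by the dynamic regret

$$\mathrm{Reg}_T:=\sum_{k=1}^T\big(f_k(x_k)-f_k(x_k^*)\big).$$

**Assumption 1.** Each $g_k:\mathbb R^n\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and $\alpha\le1/L$.

**Assumption 2.** Each $h_k:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

**Assumption 3.** The prescribed point $x_k^*$ minimizes $f_k$.

Fix $x_0$, $\alpha$, $L$, $m$, the path $\{x_k^*\}$ and the budgets $\{\epsilon_k,\gamma_k\}$. A *run* is an execution of the algorithm with costs satisfying Assumptions 1–3 and errors within these budgets. Set $x_0^*:=x_0$, so that the initial distance counts as part of the path.

For an auxiliary path $u=(u_0,\dots,u_T)$, always with $u_0=x_0$, let

$$V(u):=\sum_{k=1}^T\|u_k-u_{k-1}\|,\qquad D(u):=\Big(\sum_{k=1}^T\|u_k-x_k^*\|^2\Big)^{1/2}.$$

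With $H:=\sum_{j=1}^m1/j$, the *denoised path length* is

$$K_T:=\min_u\big\{V(u)+\sqrt H\,D(u)\big\}. \tag{4}$$

This is a convex program, and the choice $u_k=x_k^*$ gives $K_T\le\Sigma_T$. To account for the errors, put $P_T=\sum_k\epsilon_k$, $E_T=\sum_k\gamma_k$, and

$$s_k:=m(\epsilon_k+\alpha\gamma_k),\qquad S_T:=\sum_{k=1}^Ts_k,\qquad B_T:=K_T+S_T.$$

The analysis rests on two lemmas about a single sampling interval. The first says that the iterate cannot move without approaching the minimizer.

**Lemma 1.** In any run, let $\hat x_k:=M_k^mx_{k-1}$ and $Q_k:=\|x_{k-1}-x_k^*\|^2-\|\hat x_k-x_k^*\|^2$. Then $\|w_j-M_k^jx_{k-1}\|\le s_k$ for all $j\le m$, and

$$\|\hat x_k-x_{k-1}\|^2\le3HQ_k, \tag{5}$$

$$2\alpha m\big(f_k(x_k)-f_k(x_k^*)\big)\le Q_k+4s_k\|x_{k-1}-x_k^*\|+2s_k^2. \tag{6}$$

*Proof.* See Appendix B.

The second shows that the factor $H$ in (5) is needed. A single convex cost can turn the iterate about its minimizer at very little loss of distance.

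**Lemma 2.** Let $p,p'\in\mathbb R^n$ have the same nonzero norm and form an angle $\theta\in(0,\pi/2)$. There is a convex $h:\mathbb R^n\to\mathbb R$, with unique minimizer $0$, such that $m$ applications of $\operatorname{prox}_{\alpha h}$ take $p$ to $\rho p'$, where

$$1-\theta^2/H\le\rho\le1.$$

*Proof.* See Appendix C.

The next two theorems are the main result.

**Theorem 1.** In every run and for every $k\le T$, all the points $w_0,\dots,w_m$ of interval $k$ lie within $3.5B_T$ of $x_k^*$. In particular, $\|x_k-x_k^*\|\le3.5B_T$. Moreover,

$$\mathrm{Reg}_T\le\frac{13B_T^2}{\alpha m}.$$

*Proof.* See Appendix D.

**Theorem 2.** Let $n\ge2$. For every path and all budgets, there is a run with $g_k=0$ and finite-valued $h_k$, in which each $x_k^*$ is the unique minimizer of $f_k$, and

$$\|x_T-x_T^*\|\ge\frac{B_T}{170},\qquad \mathrm{Reg}_T\ge\frac1{2\alpha m}\Big(\frac{B_T}{170}\Big)^2.$$

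*Proof.* See Appendix E.

Write $\asymp$ for equality up to universal constant factors, which have not been optimized. For $n\ge2$, the two theorems give

$$\sup_{\text{runs}}\|x_T-x_T^*\|\asymp K_T+m(P_T+\alpha E_T),$$

$$\sup_{\text{runs}}\mathrm{Reg}_T\asymp\frac{K_T^2}{\alpha m}+\frac m\alpha(P_T+\alpha E_T)^2. \tag{7}$$

Formula (7) shows how to trade steps against precision. The drift term decreases in $m$ at a rate between $1/m$ and $H/m$, while the error term grows linearly. Thus, at fixed precision, additional steps stop helping once $m(P_T+\alpha E_T)$ is comparable to $K_T$.

Theorem 2 concerns this algorithm, and is not a lower bound for all online methods. It fails for $n=1$, where exact steps place $x_k$ between $x_{k-1}$ and $x_k^*$.

Nonsmoothness is not essential. Suppose that $\alpha=1/L$ and the budgets are zero. In Appendix E, replace each cost by its Moreau envelope with parameter $\alpha$, used as $g_k$ with $h_k=0$. The iterates and minimizers are unchanged, and the final cost gap is multiplied by $m/(m+1)$. Hence (7) also describes exact online gradient descent on smooth convex costs.

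The following criterion applies to an infinite horizon.

**Corollary 1.** Let $n\ge2$, and fix an infinite path and budgets. The following are equivalent:

1. Every run has bounded tracking error.
2. Every run has bounded dynamic regret.
3. $\sum_k(\epsilon_k+\gamma_k)<\infty$, and $\{x_k^*\}$ is the sum of a path of finite length and a square-summable sequence.

*Proof.* See Appendix F.

The last result treats compact sets. For $R>0$, define

$$J_T:=\min_u\big\{R\,V(u)+H\,D(u)^2\big\}+R\,S_T.$$

**Theorem 3.** Let $\mathcal X$ be a compact convex set of diameter $R$ containing $x_0$, and consider runs with $\operatorname{dom}h_k\subseteq\mathcal X$.

(i) If $s_k\le R$ for all $k$, then $\mathrm{Reg}_T\le13\min\{B_T^2,J_T\}/(\alpha m)$.

(ii) Let $n\ge2$ and let $\mathcal X$ be a ball. Suppose that $x_0$ and all $x_k^*$ lie within $R/40$ of its center, and that $s_k\le R/40$ for all $k$. Then some such run has $\mathrm{Reg}_T\ge c\min\{B_T^2,J_T\}/(\alpha m)$, where $c>0$ is universal.

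*Proof.* See Appendix G.

Since $J_T\le R(\Sigma_T+S_T)$, part (i) includes a bound linear in the path length, as in [3].

## IV. Illustrative Results

The examples here are analytical. Assume $n\ge2$ and exact steps, so that the worst tracking error has order $K_T$ and the worst regret has order $K_T^2/(\alpha m)$.

**Corollary 2.** Let $T\ge\max\{16,H\}$, and let the paths of Examples 1–3 start at $x_0$. In Example 3, take i.i.d. centered Gaussian increments with mean squared norm $\sigma^2$, and average the worst case over the path. Up to universal constants, the worst cases are as follows.

| Path | Tracking error | $\alpha m\,\mathrm{Reg}_T$ |
|---|---|---|
| Steady drift | $\sigma T$ | $\sigma^2T^2$ |
| Switching | $\sigma H^{1/2}T^{1/2}$ | $\sigma^2HT$ |
| Random walk | $\sigma H^{1/4}T^{3/4}$ | $\sigma^2H^{1/2}T^{3/2}$ |

*Proof.* See Appendix H.

In the second row the minimizers take only two values, yet the iterates can be driven arbitrarily far away. The worst distance also grows like $\sqrt{\log m}$, so more work per sample can make tracking worse. The costs that achieve this depend on $m$.

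In the third row the costs may depend on the whole path, and this matters. Suppose instead that $f_k$ depends only on the path up to time $k$. Then $\mathbb E\|x_{k-1}-x_k^*\|^2=\mathbb E\|x_{k-1}-x_{k-1}^*\|^2+\sigma^2$, and (6) telescopes to $\mathbb E\,\mathrm{Reg}_T\le\sigma^2T/(2\alpha m)$.

Finally, take $x_k^*=(-1)^kk^{-\beta}a$, with $\|a\|=1$ and $0<\beta\le1$. These minimizers converge, but their path has infinite length, so (2) diverges. Corollary 1 gives bounded regret for $\beta>1/2$. For $\beta\le1/2$ the increments are not square-summable, so condition 3 fails and some run has unbounded iterates.

## Appendix

### A. Results for one inexact step

The index $k$ is omitted in Appendices A and B, and $\delta:=\epsilon+\alpha\gamma$.

**Lemma 3.** If one inexact step takes $w$ to $x$, then $\|x-Mw\|\le\delta$. Moreover, for all $z\in\operatorname{dom}f$,

$$2\alpha\big(f(x)-f(z)\big)\le\|z-w\|^2-\|z-Mw\|^2+\delta^2. \tag{8}$$

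*Proof.* Let

$$\Psi(z):=2\alpha\big[g(w)+\langle\nabla g(w),z-w\rangle+h(z)\big]+\|z-w\|^2.$$

Its minimizer is $Mw$, so strong convexity gives $\Psi(z)\ge\Psi(Mw)+\|z-Mw\|^2$.

Let $e$ be the gradient error. The function $\Psi_e:=\Psi+2\alpha\langle e,\cdot\rangle$ differs from $2\alpha\Phi$ by a constant. Let $x^+$ be its minimizer, and put $t:=\|Mw-x^+\|$. By (3) and strong convexity, $\|x-x^+\|\le\epsilon$ and $\Psi_e(x)-\Psi_e(Mw)\le\epsilon^2-t^2$. Hence

$$\Psi(x)-\Psi(Mw)\le\epsilon^2-t^2+2\alpha\gamma(t+\epsilon)\le\delta^2.$$

This gives $\|x-Mw\|\le\delta$ and $\Psi(x)\le\Psi(z)-\|z-Mw\|^2+\delta^2$. Since $\alpha L\le1$, one has $2\alpha f(x)\le\Psi(x)$. Since $g$ is convex, $\Psi(z)\le2\alpha f(z)+\|z-w\|^2$. Together these prove (8). ∎

### B. Proof of Lemma 1

Both $I-\alpha\nabla g$ and $\operatorname{prox}_{\alpha h}$ are firmly nonexpansive [14]. That is, each is a map $F$ with

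$$\|Fw-Fz\|^2+\|(w-Fw)-(z-Fz)\|^2\le\|w-z\|^2.$$

Thus $M$ is nonexpansive, and Lemma 3 gives $\|w_j-M^jw_0\|\le j\delta\le s$.

Apply the displayed inequality to the two maps in turn, starting from the pair $w,x^*$. Since $Mx^*=x^*$, the two residual vectors add up to $w-Mw$. Therefore

$$\|w-Mw\|^2\le2\big(\|w-x^*\|^2-\|Mw-x^*\|^2\big). \tag{9}$$

*Proof of (5).* Let $\Delta_j:=\|M^jw_0-M^{j-1}w_0\|$ and $\hat G_j:=2\alpha(f(M^jw_0)-f(x^*))\ge0$. Use (8) with $\delta=0$.

The choice $z=x^*$ gives $\sum_{j=1}^m\hat G_j\le Q$. The choice $z=w$ gives $\hat G_{j-1}-\hat G_j\ge\Delta_j^2$ for $j\ge2$. Hence $\hat G_j\ge\sum_{i>j}\Delta_i^2$, and so $\sum_j(j-1)\Delta_j^2\le Q$.

By (9), $\sum_j\Delta_j^2\le2Q$. The Cauchy–Schwarz inequality now yields

$$\Big(\sum_j\Delta_j\Big)^2\le H\sum_jj\Delta_j^2\le3HQ.$$

*Proof of (6).* Let $d_j:=\|w_j-x^*\|$ and $G_j:=2\alpha(f(w_j)-f(x^*))$. One has

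$$d_j\le\|Mw_{j-1}-x^*\|+\delta,\qquad \|Mw_{j-1}-x^*\|\le d_{j-1}\le d_0+(j-1)\delta.$$

Thus (8) with $z=x^*$ gives

$$G_j\le d_{j-1}^2-d_j^2+2\delta d_0+2j\delta^2.$$

Applying (8) with $z=w$ at the later steps gives $G_m\le G_j+(m-j)\delta^2$. Summing over $j$,

$$mG_m\le d_0^2-d_m^2+2sd_0+2s^2.$$

Finally, $\hat d:=\|M^mw_0-x^*\|$ satisfies $\hat d\le d_0$ and $d_m\ge\hat d-s$. Hence $d_m^2\ge\hat d^2+2\hat d(d_m-\hat d)\ge\hat d^2-2sd_0$, which gives (6). ∎

### C. Proof of Lemma 2

Identify the plane of $p$ and $p'$ with $\mathbb C$, so that $p'$ has argument $0$ and $p$ has argument $\theta$. The iterates are constructed first, and a convex function is then fitted to them.

*Radii.* Let $t_j:=\theta/(jH)$ for $1\le j\le m+1$. Starting from $r_{m+1}=r_m>0$, define $r_{m-1},\dots,r_0$ by

$$r_{j-1}\cos t_j+r_{j+1}\cos t_{j+1}=2r_j,\qquad j=m,\dots,1. \tag{10}$$

Backward induction shows that

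$$r_{j-1}\cos t_j-r_j=r_j-r_{j+1}\cos t_{j+1}>0 \tag{11}$$

and that $r_0>\dots>r_m$. Scale the radii so that $r_0=\|p\|$.

Put $d_j:=r_{j-1}-r_j$, so that $d_{m+1}=0$. By (10),

$$d_j-d_{j+1}=r_{j-1}(1-\cos t_j)+r_{j+1}(1-\cos t_{j+1})\le r_0t_j^2.$$

Summation by parts gives

$$r_0-r_m=\sum_{j=1}^mj(d_j-d_{j+1})\le r_0\sum_{j=1}^mjt_j^2=r_0\theta^2/H. \tag{12}$$

*Iterates.* For $0\le j\le m$, let $\varphi_j:=\sum_{l=j+1}^mt_l$ and $w_j:=r_je^{\mathrm i\varphi_j}$. Then $w_0=p$ and $w_m=\rho p'$, where $\rho=r_m/r_0$ satisfies the claimed bounds by (12).

Set $\zeta_j:=w_{j-1}-w_j$. By (11), $\langle\zeta_j,w_j\rangle>0$. For $1\le l<m$, (10) gives

$$\zeta_l-\zeta_{l+1}=\mathrm i\beta_le^{\mathrm i\varphi_l},\qquad\beta_l:=r_{l-1}\sin t_l-r_{l+1}\sin t_{l+1}\ge0.$$

Therefore $\langle\zeta_l-\zeta_{l+1},w_j\rangle=\beta_lr_j\sin(\varphi_j-\varphi_l)$. This is nonpositive for $l<j$ and nonnegative for $l\ge j$. Hence $\langle\zeta_l,w_j\rangle$ is largest at $l=j$.

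*The function.* Let $\kappa:=\min_{1\le j\le m}\langle\zeta_j,w_j\rangle/r_j>0$, and define on $\mathbb R^n$

$$h(x):=\frac1\alpha\max\big\{\kappa\|x\|,\langle\zeta_1,x\rangle,\dots,\langle\zeta_m,x\rangle\big\}.$$

This function is convex, and $0$ is its only minimizer. At $w_j$ the maximum is attained by $\langle\zeta_j,\cdot\rangle$, so $w_{j-1}-w_j\in\alpha\,\partial h(w_j)$. Equivalently, $w_j=\operatorname{prox}_{\alpha h}\{w_{j-1}\}$. ∎

### D. Proof of Theorem 1

For any auxiliary path $u$, write $\tau_k:=\|u_k-u_{k-1}\|$ and $\xi_k:=\|u_k-x_k^*\|$. Expanding the squares and using (5),

$$\begin{aligned}\|\hat x_k-u_k\|^2-\|x_{k-1}-u_k\|^2&=-Q_k+2\langle\hat x_k-x_{k-1},x_k^*-u_k\rangle\\&\le-Q_k+2\xi_k\sqrt{3HQ_k}\\&\le-\tfrac12Q_k+6H\xi_k^2.\end{aligned} \tag{13}$$

Let $u$ attain the minimum in (4), and set

$$A_k:=\Big(\|x_k-u_k\|^2+\tfrac12\sum_{i\le k}Q_i\Big)^{1/2},\qquad A_0=0.$$

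By (13), the bound $\|x_k-\hat x_k\|\le s_k$ and the triangle inequality,

$$A_k\le s_k+\big((A_{k-1}+\tau_k)^2+6H\xi_k^2\big)^{1/2}.$$

Since $\sqrt{(a+b)^2+c^2}\le a+\sqrt{b^2+c^2}$ for $a\ge0$, induction gives

$$A_k\le\sum_{i\le k}(s_i+\tau_i)+\Big(6H\sum_{i\le k}\xi_i^2\Big)^{1/2}\le\sqrt6\,B_T.$$

It follows that $\sum_kQ_k\le12B_T^2$, and that

$$\begin{aligned}\|x_{k-1}-x_k^*\|+s_k&\le A_{k-1}+\tau_k+\xi_k+s_k\\&\le S_T+V(u)+(\sqrt6+1)\sqrt H\,D(u)\le3.5B_T.\end{aligned}$$

By Lemma 1, the left side bounds every $\|w_j-x_k^*\|$. Summing (6) gives

$$2\alpha m\,\mathrm{Reg}_T\le12B_T^2+14B_TS_T\le26B_T^2.\qquad∎$$

### E. Proof of Theorem 2

Two runs are constructed. One has final tracking error at least $K_T/164$, and the other at least $S_T/3$. The larger of these numbers is at least $B_T/170$.

Both runs use $g_k=0$ and the final cost

$$h_T(x)=\frac{\|x-x_T^*\|^2}{2\alpha m}. \tag{14}$$

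The regret bound therefore follows from the tracking bound.

*Step 1: Duality.* Let $v_k:=x_{k-1}^*-x_k^*$. With the convention $y_{T+1}=0$,

$$K_T=\max\Big\{\sum_{k=1}^T\langle y_k,v_k\rangle:\ \|y_k\|\le1,\ \sum_{k=1}^T\|y_{k+1}-y_k\|^2\le H\Big\}. \tag{15}$$

To see this, sum by parts to write

$$V(u)=\max_{\|y_k\|\le1}\sum_{k=1}^T\big(\langle y_k,v_k\rangle+\langle y_{k+1}-y_k,u_k-x_k^*\rangle\big).$$

The variables $y_k$ range over a compact convex set, so the minimax theorem applies to (4). The minimum over $u$ equals $\sum_k\langle y_k,v_k\rangle$ if the last constraint in (15) holds, and $-\infty$ otherwise.

*Step 2: Slowly turning unit vectors.* Let $y$ be optimal in (15). Since $n\ge2$, the space is an orthogonal sum of two nonzero subspaces. The projections $y_k'$ of the $y_k$ onto one of them satisfy $\sum_k\langle y_k',v_k\rangle\ge K_T/2$, and they remain feasible in (15).

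Take a unit vector $b$ in the other subspace. With $\eta:=1/16$, define the unit vectors

$$a_k:=\eta y_k'+\sqrt{1-\eta^2\|y_k'\|^2}\;b.$$

After replacing $b$ by $-b$ if necessary, the terms containing $b$ contribute nonnegatively to $\sum_k\langle a_k,v_k\rangle$. Thus

$$\sum_{k=1}^T\langle a_k,v_k\rangle\ge K_T/32. \tag{16}$$

The same formula maps the segment from $y_k'$ to $y_{k+1}'$ to a curve on the unit sphere, multiplying lengths by at most $\eta/\sqrt{1-\eta^2}=1/\sqrt{255}$. The angles $\theta_k$ between $a_k$ and $a_{k+1}$ therefore satisfy

$$\theta_k\le\frac2{\sqrt{255}}<\frac\pi2,\qquad\sum_{k<T}\theta_k^2\le\frac H{255}. \tag{17}$$

*Step 3: A run driven by the path.* All steps in this run are exact. For $k<T$, let $U_k$ be the rotation that takes $a_k$ to $a_{k+1}$ in their plane and fixes its orthogonal complement. If $a_k=a_{k+1}$, let $U_k=I$.

The costs are chosen successively. Given $p_k:=x_{k-1}-x_k^*$, the angle between $p_k$ and $U_kp_k$ is at most $\theta_k$. Lemma 2, translated to $x_k^*$, provides $h_k$ such that

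$$x_k-x_k^*=\rho_kU_kp_k,\qquad0\le1-\rho_k\le\theta_k^2/H.$$

In the degenerate case $U_kp_k=p_k$, use instead a small positive multiple of $\|x-x_k^*\|$, which makes $1-\rho_k$ as small as desired. By (17), one can thus ensure $\sum_{k<T}(1-\rho_k)\le1/250$.

Theorem 1 with zero budgets gives $\|p_k\|\le3.5K_T$. Since $p_{k+1}=\rho_kU_kp_k+v_{k+1}$,

$$\begin{aligned}\langle a_{k+1},p_{k+1}\rangle&=\rho_k\langle a_k,p_k\rangle+\langle a_{k+1},v_{k+1}\rangle\\&\ge\langle a_k,p_k\rangle+\langle a_{k+1},v_{k+1}\rangle-3.5(1-\rho_k)K_T.\end{aligned}$$

Sum over $k$, and use $p_1=v_1$ and (16):

$$\|p_T\|\ge\Big(\frac1{32}-\frac{3.5}{250}\Big)K_T\ge\frac{K_T}{60}.$$

The cost (14) multiplies $p_T$ by $(1+1/m)^{-m}\ge1/e$. Hence $\|x_T-x_T^*\|\ge K_T/164$.

*Step 4: A run driven by the errors.* Assume $S_T>0$, and choose a unit vector $a$ with $\langle a,x_0-x_T^*\rangle\ge0$. Let $h_k(x)=\frac{\mu_k}2\|x-x_k^*\|^2$, with $\mu_k=\mu>0$ for $k<T$ and $\mu_T=1/(\alpha m)$. Take $e_{k,j}=-\gamma_ka$ and

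$$w_j=x_k^*+\frac{w_{j-1}-x_k^*+(\epsilon_k+\alpha\gamma_k)a}{1+\alpha\mu_k}.$$

At this point $\Phi$ exceeds its minimum by $\epsilon_k^2/(2\alpha(1+\alpha\mu_k))$, so (3) holds.

As $\mu\to0$, the iterate $x_{T-1}$ tends to $x_0+S_{T-1}a$. In the last interval,

$$\langle a,x_T-x_T^*\rangle\ge(1+1/m)^{-m}\big(\langle a,x_{T-1}-x_T^*\rangle+s_T\big).$$

The limit of the right side is at least $S_T/e$. For small $\mu$, therefore, $\|x_T-x_T^*\|\ge S_T/3$. ∎

### F. Proof of Corollary 1

Condition 3 is equivalent to $\sup_TB_T<\infty$. One direction follows directly from (4). For the other, take optimal auxiliary paths for each $T$. Their lengths are bounded, so a diagonal subsequence converges at every index. By Fatou's lemma, the limit has finite length and finite $\ell^2$ distance from $\{x_k^*\}$. Theorem 1 now shows that condition 3 implies conditions 1 and 2.

Conversely, suppose $\sup_TB_T=\infty$. Let $B(i,j)$ denote the quantity $B$ for the times $i+1,\dots,j$, with initial point $x_i^*$. Since $B_j\le\Sigma_i+S_i+B(i,j)$, one has $\sup_jB(i,j)=\infty$ for every $i$.

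Call time $i$ a *reset* if $g_i=0$ and $h_i$ is the indicator of $\{x_i^*\}$. This forces $x_i=x_i^*$. Choose successive blocks, separated by single resets, so that the $\nu$-th block has $B(i,j)\ge\nu$. Applying Theorem 2 on each block gives one run in which both the tracking error and the regret are unbounded. ∎

### G. Proof of Theorem 3

(i) Projection onto $\mathcal X$ increases neither $V$ nor $D$, so the path $u$ defining $J_T$ can be taken in $\mathcal X$. The points $x_k$ and $\hat x_k$ also lie in $\mathcal X$. Thus (13) gives

$$\|x_k-u_k\|^2\le\|x_{k-1}-u_{k-1}\|^2+2R(\tau_k+s_k)-\tfrac12Q_k+6H\xi_k^2.$$

Summing, $\sum_kQ_k\le4R(V(u)+S_T)+12HD(u)^2$. By (6) and $s_k\le R$,

$$2\alpha m\,\mathrm{Reg}_T\le\sum_kQ_k+6RS_T\le12J_T.$$

Together with Theorem 1, this proves (i).

(ii) Let $r:=R/40$ and $c_0:=1/(2\cdot170^2)$. Optimal auxiliary paths can be taken within $r$ of the center. Extending such a path by the next minimizer shows that $B(i,j+1)\le B(i,j)+3r$.

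On a block with $B(i,j)\le4r$, Theorem 1 keeps all inner iterates of the run from Theorem 2 within $15r<R/2$ of the center. Adding the indicator of $\mathcal X$ to $h_k$ leaves $\Phi$ unchanged at these iterates and cannot lower $\min\Phi$, so (3) still holds. The block therefore supports a constrained run with regret at least $c_0B(i,j)^2/(\alpha m)$. This proves the claim if $B_T\le4r$.

Otherwise, start at $i=0$ and end a block at the first $j$ with $B(i,j)\ge r$, so that $B(i,j)\le4r$. Reset at time $j+1$, as in Appendix F, and repeat until the horizon is reached. This produces $N\ge1$ complete blocks, at most $N$ resets, and at most one incomplete block, which has $B(i,j)<r$. The resulting run has regret at least $c_0Nr^2/(\alpha m)$.

To bound $J_T$, concatenate the optimal auxiliary paths of the blocks, with $u_k=x_k^*$ at resets. Each block contributes at most $4Rr+16r^2=176r^2$, and each reset at most $3Rr=120r^2$. Hence $J_T\le472Nr^2$, and $c=c_0/472$ suffices. ∎

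### H. Proof of Corollary 2

By Theorems 1 and 2, it is enough to estimate $K_T$, using (4) from above and (15) from below.

*Steady drift.* One has $K_T\le\Sigma_T=\sigma T$. The choice $y_k=v_k/\sigma$ gives equality.

*Switching.* The constant path gives $K_T\le\sigma\sqrt{HT}$. The choice $y_k=\frac12\sqrt{H/T}\,v_k/\sigma$ is feasible and gives $K_T\ge\frac12\sigma\sqrt{HT}$.

*Random walk.* Let $b:=\lceil\sqrt{T/H}\rceil$, so that $b\le2\sqrt{T/H}$ and $2b\le T$. The path $u_k=x^*_{b\lfloor k/b\rfloor}$ satisfies $\mathbb EV(u)^2\le\sigma^2T^2/b$ and $\mathbb ED(u)^2\le\sigma^2Tb$. Hence $\mathbb EK_T^2\le6\sigma^2H^{1/2}T^{3/2}$.

For the lower bound, take $\lfloor T/(2b)\rfloor\ge T/(4b)$ consecutive blocks of length $2b$. Index each block by $i=1,\dots,2b$, and set

$$\omega_i:=\frac{\min\{i,2b-i\}}b,\qquad Z:=\sum_i\omega_iv_i,\qquad y_i:=\omega_i\frac Z{\|Z\|}.$$

Put $y_k=0$ after the last block. Then $\sum_k\|y_{k+1}-y_k\|^2\le T/b^2\le H$, so $y$ is feasible. Each block contributes $\|Z\|$ to (15).

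The Gaussian vector $Z$ satisfies $\mathbb E\|Z\|^2\ge2b\sigma^2/3$ and $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. Hölder's inequality gives $\mathbb E\|Z\|\ge\sigma\sqrt{2b}/3$. Therefore $\mathbb EK_T\ge\sigma H^{1/4}T^{3/4}/12$. Since $(\mathbb EK_T)^2\le\mathbb EK_T^2$, both moments have the stated orders. ∎
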